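# How Many Sums Does Iterative Scaling Need to Match Coordinate Descent?

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative scaling (IS) and coordinate descent (CD) train maximum entropy (Maxent) models through one-variable sub-problems. Some IS sub-problems are cheap because one stored sum describes them, while CD gains more but must reread the data. In this paper, we quantify this tradeoff for a single worst-case sub-problem. We consider deterministic methods that see the data through arbitrary weighted sums. Features lie in $[0,1]$, the Gaussian prior has variance $\sigma^2$, and the exact CD step has length at most $R$, where $64\le R\le2\sigma^2$. To obtain half of the CD decrease from one scan of the data, $\Theta(\log R)$ sums are necessary and sufficient. For a fraction $1-\varepsilon\ge1/2$, the number is $\min\{1/\varepsilon,(\sigma^2/\varepsilon)^{2/5},R\}$ up to factors polylogarithmic in $\sigma/\varepsilon$. We also give tight bounds for any fixed number of sums and for repeated scans.

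## 1 Introduction

Maximum entropy (Maxent) models are a standard tool for classification in language processing. For a context $x$, a label $y$ and features $f_t(x,y)$, the model is

$$P_w(y|x)=e^{\sum_t w_tf_t(x,y)}/T_w(x),$$

where $T_w(x)$ normalizes over $y$. With an empirical distribution $\tilde P$ and feature means $\tilde P(f_t)$, training minimizes

$$L(w)=\sum_x\tilde P(x)\log T_w(x)-\sum_tw_t\tilde P(f_t)+\frac{\|w\|^2}{2\sigma^2}.\tag{1}$$

Classical solvers include GIS (Darroch and Ratcliff, 1972), IIS (Della Pietra et al., 1997) and SCGIS (Goodman, 2002). Huang et al. (2009) place these iterative scaling (IS) methods and coordinate descent (CD) in one framework. To update $w_t$, a sequential method minimizes a function $A$ satisfying

$$A(z)\ge\phi(z)\equiv L(w+ze_t)-L(w),\qquad A(0)=0.\tag{2}$$

They describe a tradeoff between two designs. SCGIS stores one sum, after which its loose $A$ can be minimized without the data. CD takes $A=\phi$, and each Newton iteration reads the feature's nonzeros again. They leave this tradeoff qualitative. In particular, a few well-chosen sums might conceivably give nearly the whole CD decrease.

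We determine how many sums it takes. In Section 2, we define the class of methods and state the results. Section 3 constructs new IS methods, and Section 4 proves the matching lower bounds. The results concern one sub-problem at an arbitrary $w$. We do not claim that the hard sub-problems occur along a run started at $w=0$.

**Notation** We write $s(v)=1/(1+e^{-v})$. Positive absolute constants are denoted by $c$ and $C$. The positive and negative parts of a vector $\nu$ are $\nu^+,\nu^-\ge0$.

## 2 A Framework for Stored Sums

### 2.1 The Framework

Fix $w$ and a feature with $0\le f_t\le1$. Then $\phi=H+Q$, where

$$H(z)=\sum_x\tilde P(x)\lambda_x(z),\qquad\lambda_x(z)=\log\sum_yP_w(y|x)e^{zf_t(x,y)},$$

and $Q(z)=(2w_tz+z^2)/(2\sigma^2)-z\tilde P(f_t)$. The first three derivatives of $\lambda_x$ are the mean, variance and third central moment of a $[0,1]$-valued variable. Hence $|\lambda_x'''|\le\lambda_x''$, the property exploited by Bach (2010), and

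$$0\le H'\le1,\qquad0\le H''\le1/4,\qquad H''(v)\le e^{|v-z|}H''(z).\tag{3}$$

Let $z^*$ minimize $\phi$, and put $\Delta=-\phi(z^*)$ and $g=-\phi'(0)$. Since $\phi''\ge\sigma^{-2}$,

$$|z^*|\le\sigma^2|g|,\qquad\Delta\ge(z^*)^2/(2\sigma^2).\tag{4}$$

Throughout, we consider sub-problems with $|z^*|\le R$, where $64\le R\le2\sigma^2$. By (4), $|z^*|\le2\sigma^2$ whenever $|w_t|\le\sigma^2$. In a descent run from $w=0$ with label set $Y$, we have $\Delta\le\log|Y|$, so $|z^*|\le\sigma\sqrt{2\log|Y|}$.

**Methods** A *scan with $k$ sums* returns the exact values

$$\sum_x\tilde P(x)\psi_j(x),\qquad j=1,\dots,k,$$

where $x$ ranges over contexts in which $f_t$ is not identically zero. The real functions $\psi_j$ are arbitrary. They may depend on the features and labels of $x$, on $w,\sigma,R,\tilde P(f_t)$, and on earlier scans. The method has no other access to the probabilities $\tilde P(x)$, which may be any real weights summing to one. After its scans, it deterministically outputs a step $\bar z$. We count sums and scans, and do not charge for arithmetic.

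**Efficiency** A step has *efficiency* at least $\eta$ if $\phi(\bar z)\le-\eta\Delta$. A method has efficiency $\eta$ if it guarantees this on every sub-problem. By convexity,

$$\text{the step }\tau z^*,\ 0\le\tau\le1,\text{ has efficiency at least }\tau.\tag{5}$$

Our lower bounds do not require $\bar z$ to come from a function satisfying (2).

### 2.2 Existing Methods

SCGIS stores the single sum $H'(0)$. With $f_t^\#=\max_{x,y} f_t(x,y)$, it solves

$$H'(0)e^{zf_t^\#}+Q'(z)=0.$$

The left side is at least $\phi'(z)$ for $z\ge0$ and at most $\phi'(z)$ for $z\le0$. Thus $\bar z$ lies between $0$ and $z^*$. The slope of the left side on $[-1,1]$ is at most $3$, so $|\bar z|\ge\min\{1,|g|/3\}$. By (4) and (5), SCGIS has efficiency at least $1/(3\sigma^2)$.

The fast CD method of Huang et al. (2009) computes one Newton direction and then backtracks, using further scans. Section 4.1 shows that its worst-case efficiency is $O(1/R)$. Other approximate functions have been proposed (Jin et al., 2003; Jebara and Choromanska, 2012), but we know of no earlier limit on what such functions can achieve from stored sums.

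The closest lower bound is by Sikorski (1982), who shows that bisection is optimal for zero finding even with adaptive linear functionals. His class contains smooth functions of unbounded size. Here $H$ is a positive mixture of analytic functions with total weight at most one, and these restrictions change the answer. Andoni et al. (2020) study nonlinear streaming summaries of the hinge loss with additive error, a different model.

### 2.3 Main Results

Let $\eta_k$ be the supremum of the efficiencies attainable from one scan with $k$ sums.

**Theorem 1** *We have $\eta_1=\Theta(\sigma^{-2})$. For each fixed $J\ge1$ and all large $R$,*

$$\eta_{2J}=\Theta\big(R^{-1/J}\big),\qquad\eta_{2J+1}=\Theta\big((\log R/R)^{1/J}\big),$$

*with constants depending only on $J$.*

SCGIS is therefore optimal among one-sum methods, up to a constant. When $R=2\sigma^2$, a second sum gains only a constant factor and a third only a logarithm. The first polynomial gain needs four sums.

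**Theorem 2** *With one scan, efficiency $1/2$ requires $\Theta(\log R)$ sums. With $k\ge1$ sums per scan, the least number of scans that gives efficiency $1/2$ is*

$$\frac{\log\log R}{\log(k+1)}\pm O(1).$$

**Theorem 3** *For $0<\varepsilon\le1/2$, let $K$ be the least number of sums that gives efficiency $1-\varepsilon$ from one scan. Put*

$$M=\min\{1/\varepsilon,\ (\sigma^2/\varepsilon)^{2/5},\ R\}.$$

*Then $cM/\log^2M\le K\le CM\log^2(\sigma/\varepsilon)$. If $\varepsilon\le\sigma^{-20}$, then $K=\Theta(R\log(1/\varepsilon))$.*

The middle term matters only when $R>\sigma^{4/3}$. For example, if $R=2\sigma^2$ and $\varepsilon=\sigma^{-2}$, about $\sigma^{8/5}$ sums are needed, although the other two terms are of order $\sigma^2$. All lower bounds hold with two labels and binary features.

## 3 New IS Methods

### 3.1 A Grid Method

Every value or derivative of $H$ at a prescribed point is a sum. Our first method stores slopes on a geometric grid.

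**Lemma 1** *Let $z_1>0$, $\rho>1$ and $z_1\rho^J\ge R$. The $2J+1$ values of $H'$ at $0$ and $\pm z_1\rho^j$, $0\le j<J$, give efficiency $1/\rho$ if $|z^*|\ge z_1$, and $e^{-2z_1}$ otherwise.*

*Proof.* The signs of the stored slopes of $\phi$ locate $z^*$ in the grid. If $g=0$, take $\bar z=0$. By symmetry assume $g>0$. If $z^*\ge z_1$, take the largest grid point at which $\phi'\le0$. It lies in $[z^*/\rho,z^*]$.

Otherwise, put $h=(H'(z_1)-H'(0))/z_1$. By (3), $e^{-z_1}h\le H''\le e^{z_1}h$ on $[0,z_1]$. Hence $\bar z=g/(e^{z_1}h+\sigma^{-2})$ lies in $[e^{-2z_1}z^*,z^*]$. In both cases apply (5). ∎

This construction fits (2). For $z>0$, bound $\phi'(z)$ by its value at the next grid point. In the first cell also use the curvature bound, and beyond the grid use $H'\le1$. Treat $z<0$ symmetrically. Integration gives an approximate function with a minimizer between $\bar z$ and $z^*$.

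**Methods for Theorem 1** SCGIS handles $k=1$. For $k=2J+1$, use Lemma 1 with $z_1=\log R/(4J)$ and $\rho=(R/z_1)^{1/J}$. For large $R$ we have $e^{2z_1}\le\rho$, so the efficiency is at least $1/\rho$.

For $k=2J$, put $\rho=R^{1/J}$. Store $H'(0)$, $H''(0)$ and $H'(\pm\rho^j)$ for $1\le j<J$. Assume $g>0$. If a positive grid point has $\phi'\le0$, use the largest one. Otherwise $z^*\le\rho$, and we take

$$\bar z=\min\{1,\ g/(eH''(0)+\sigma^{-2})\}.$$

By (3), $e^{-2}\min\{1,z^*\}\le\bar z\le z^*$. The efficiency is at least $e^{-2}/\rho$.

**Method for Theorem 2** Take $z_1=1/4$ and $\rho=2$. The grid has $O(\log R)$ points and gives efficiency $1/2$. Lemma 1 uses only the slopes at the ends of the cell containing $z^*$. A $(k+1)$-ary search finds them in $\lceil\log_{k+1}(2J+2)\rceil$ scans.

### 3.2 A Compressed Method

High efficiency calls for an accurate approximation of $H$. The exponent in part (b) below is familiar from the theory of widths (Kashin, 1977; Höllig, 1979).

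**Lemma 2** *For $Z,E>0$, one scan determines $H$ on $[-Z,Z]$ within error $E$ using either*

*(a) $O((Z+1)\log(2+1/E))$ sums, or*

*(b) $O(X^{2/3}\log X)$ sums, where $X=2+Z/E$.*

*Proof.* (a) For complex $z$ with $|\mathrm{Im}\,z|\le1$,

$$\mathrm{Re}\sum_yP_w(y|x)e^{zf_t(x,y)}\ge\cos(1)\sum_yP_w(y|x)e^{(\mathrm{Re}\,z)f_t(x,y)}.$$

Thus $\lambda_x$ is analytic there and $|\lambda_x'|\le2$. By Cauchy's estimate, the degree-$d$ Taylor polynomial of $H$ at a real point has error at most $2^{1-d}$ within distance $1/2$. Store its coefficients at each integer in $[-Z-1,Z+1]$.

(b) We use a standard form of the Johnson–Lindenstrauss lemma (see Alon et al., 2013). A positive semidefinite $N\times N$ matrix, $N\ge2$, with diagonal entries at most $d$ is within $Cd\sqrt{\log N/k}$, entrywise, of a matrix of rank at most $k$.

Divide $[-Z,Z]$ into $k\ge2$ coarse cells of width $h=2Z/k$, and each of these into $k$ fine cells. Linear interpolation of $H$ on the fine grid has error at most $2Z/k^2$. Let $q_v$ be the jump in slope of this interpolant at an interior node $v$. By (3), $q_v\ge0$ and $\sum_vq_v\le1$.

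At each fine node $z$, $H(z)$ equals its coarse interpolant minus $\sum_vG(z,v)q_v$, where

$$G(z,v)=(\min\{z,v\}-\alpha)(\beta-\max\{z,v\})/h$$

if $z,v$ share a coarse cell $[\alpha,\beta]$, and $G(z,v)=0$ otherwise. The matrix $G$ is the covariance of independent Brownian bridges on the cells. It is therefore positive semidefinite, with diagonal at most $h/4$.

Replace $G$ by its rank-$k$ approximation $G'$, which does not depend on the data. Then $G'q$ is determined by $k$ linear forms in the values of $H$, and each such form is a sum. Together with the coarse values, $2k+1$ sums give error $O(Zk^{-3/2}\sqrt{\log k})$. ∎

**Methods for Theorem 3** Lemma 1 with $z_1=\varepsilon/2$ and $\rho=1/(1-\varepsilon)$ gives $K=O(\varepsilon^{-1}\log(R/\varepsilon))$.

For the other two terms, store the grid with $z_1=\varepsilon/2$ and $\rho=2$. If $|z^*|<z_1$, it already gives efficiency $e^{-\varepsilon}\ge1-\varepsilon$. Otherwise it identifies one of $O(\log(\sigma/\varepsilon))$ scales $Z\in[\varepsilon,2R]$ with $Z/2\le|z^*|\le Z$.

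In the same scan, apply Lemma 2 at every scale with $E=\varepsilon Z^2/(16\sigma^2)$. Let $\hat H$ be the approximation at the identified scale. Minimizing $\hat H+Q$ on $[-Z,Z]$ loses at most $2E$, and $2E\le\varepsilon\Delta$ by (4). To obtain the form (2), take on that interval the minimum of $\hat H+Q+E$ and the grid's approximate function.

Each scale needs

$$O\big(\min\{Z+1,(\sigma^2/(\varepsilon Z))^{2/3}\}\log(\sigma/\varepsilon)\big)$$

sums. The minimum is $O(\min\{R,(\sigma^2/\varepsilon)^{2/5}\})$ for every $Z$, which proves the general upper bound. If $\varepsilon\le\sigma^{-20}$, one use of Lemma 2(a) with $Z=2R$ and $E=\varepsilon^3/(16\sigma^2)$ serves all scales. It needs $O(R\log(1/\varepsilon))$ sums.

## 4 Lower Bounds

### 4.1 A Family of Sub-problems

Take labels $y\in\{0,1\}$, set $w_t=-\sigma^2/2$, and fix a finite set of real *locations*. For each location $a$, create a context with $f_t(x,y)=y$ and observed label $0$. Give it a private feature, also equal to $y$, with weight $-a-w_t$. Then $\lambda_x'(z)=s(z-a)$ and $\tilde P(f_t)=0$. Call the probability of this context its *mass* $\mu_a$. Unused probability goes to a context with no features.

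One location, the *far location*, is always $-2\sigma^2$. Its mass sets the gradient. Suppose the vector $\mu$ of other masses has total at most $1/4$, and $|g|\le1/8$. The far mass

$$\Big(\tfrac12-g-\sum_a\mu_as(-a)\Big)\Big/s(2\sigma^2)$$

lies in $(0,3/4)$ and makes $\phi'(0)=-g$. Summing over all locations, including the far one, we obtain

$$\phi'(z)=-g+z/\sigma^2+\sum_a\mu_a\big(s(z-a)-s(-a)\big).\tag{6}$$

For $z\ge0$, all terms of this sum are nonnegative. Since the total mass is at most one,

$$\text{locations outside }(-d,z+d)\text{ contribute at most }e^{-d}\text{ in total}.\tag{7}$$

Only the masses vary within the family. Every sum is affine in $(g,\mu)$, so a scan returns

$$g\alpha+\Psi\mu+\text{constant}\tag{8}$$

for some vector $\alpha\in\mathbb R^k$ and matrix $\Psi$. We will construct two sub-problems $\phi_0,\phi_1$ that return the same sums but need different steps.

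As a first example, put mass $g=R/(16\sigma^2)$ at $0$. By (6), $\phi'(z)\le-g/4+z/\sigma^2$ for $z\ge0$, so $\Delta=\Omega(gR)$. By (4), $z^*\le R$. The Newton direction is at most $4$, and backtracking only shortens it. The fast CD method thus gains at most $4g$, and its efficiency is $O(1/R)$.

**Lemma 3** *Let $0<u\le1/8$ and $g=u/4$. Suppose all nonzero locations have absolute value at least $b\ge2\log(32/u)$. Let $a>0$ be a location.*

*(a) If $\phi_1$ has mass at least $u$ at $a$, then $\phi_1(z)>0$ for $z\ge4a$.*

*(b) Suppose also that $\rho\ge1$, $\rho a\le u\sigma^2/16$, and $\phi_0$ has mass at most $u/32$ on $[0,\rho a)$. Then no step has efficiency above $16/\rho$ on both.*

*The mirrored statements hold for $a<0$ and $g=-u/4$.*

*Proof.* Integrating (6) and using $s(-a)\le1/4$ gives $\phi_1(z)\ge u(z/2-a-1)$ for $z\ge0$. This proves (a).

For $0\le z\le\rho a/2$, (6) and (7) with $d=b/2$ give

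$$\phi_0'(z)\le-u/4+3u/32\le-u/8.$$

Hence CD gains at least $u\rho a/16$ on $\phi_0$. A step below $4a$ gains at most $4ag=ua$, which proves (b). Negating $z$, $g$ and all locations negates (6), giving the mirrored statements. ∎

### 4.2 Few Sums

The next lemma hides one mass while keeping earlier masses small. It is a bounded, nonnegative version of the bisection adversary. The proof uses the classical device of a maximum-volume basis.

**Lemma 4** *A deterministic procedure queries $k\ge1$ linear forms per round, for $r$ rounds, on a nonnegative vector with $m=(k+1)^r$ entries. There are an index $i$ and two vectors $\mu^0,\mu^1\ge0$ giving the same answers, such that*

$$\mu^0_i=0,\qquad\mu^1_i=1,\qquad\sum_{j<i}\mu^0_j\le1/32.$$

*Both have total at most $\Lambda=\Lambda(k,r)$, where $\log\Lambda=O(m\log(k+1))$. For $r=1$, one can take $\log\Lambda=O(k)$.*

*Proof.* We use induction on $r$, with total at most $\Lambda_r$ and earlier mass at most $(1-2^{-r})/32$. The case $r=0$ holds with $\Lambda_0=1$.

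Let $\psi_j\in\mathbb R^k$ be the columns of the first query, and put $B=2^{r+6}k\Lambda_{r-1}$. Split the indices into $k+1$ equal consecutive blocks, and let $\beta(j)$ be the block number of $j$. Among the weighted columns $B^{\beta(j)}\psi_j$, choose a basis of their span with maximum volume. By Cramer's rule, every weighted column has coefficients in $[-1,1]$ in this basis.

Some block $I$, numbered $\beta_0$, contains no basis index. For $j\in I$, we therefore have

$$\psi_j=\sum_lc_{jl}\psi_l,\qquad|c_{jl}|\le C_l\equiv B^{\beta(l)-\beta_0},$$

where $l$ ranges over the basis indices.

Given $v\ge0$ on $I$ with total at most $\Lambda_{r-1}$, extend it by

$$\mu_l=C_l\Lambda_{r-1}-\sum_{j\in I}c_{jl}v_j\in[0,2C_l\Lambda_{r-1}]$$

at the basis indices, and by zero elsewhere. The first answers do not depend on $v$. Later queries are affine in $v$, so induction applies inside $I$.

The extension adds at most $2k\Lambda_{r-1}/B=2^{-r}/32$ before $I$. Its total is at most $\Lambda_{r-1}(1+2kB^k)\le B^{k+1}\equiv\Lambda_r$. Hence

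$$\frac{\log\Lambda_r}{(k+1)^r}=\sum_{d=1}^r\frac{\log(2^{d+6}k)}{(k+1)^{d-1}}=O(\log(k+1)).$$

For $r=1$, the blocks are single indices, so $B=128$ suffices. The earlier mass is then at most $2/127$, and the total is at most $1+2k128^k$. ∎

**Lower bound in Theorem 2** Take $m,\Lambda$ from Lemma 4. Put $u=1/(12\Lambda)$, $g=u/4$, $b=2\log(32/u)$ and $\rho=64$. Use variable masses at $b,b\rho,\dots,b\rho^{m-1}$ and a fixed mass $u$ at $b\rho^m$.

Suppose $b\rho^m\le uR/32$. The vectors of Lemma 4, multiplied by $u$, give two sub-problems with identical scans. The fixed mass ensures $|z^*|\le R$ by Lemma 3(a). By Lemma 3(b), the efficiency is at most $1/4$.

Efficiency $1/2$ therefore requires $\log R=O(m+\log\Lambda)$. For $r=1$, this gives $k=\Omega(\log R)$. In general, it gives $(k+1)^{r+1}=\Omega(\log R)$. ∎

**Lower bound in Theorem 1** Let $J=\lfloor k/2\rfloor$. Take $\Lambda$ from Lemma 4 for one round of $k-1$ forms, with $\Lambda=1$ if $k=1$. Put $u=1/(12\Lambda)$. Let $b=2\log(32/u)$ for even $k$, and $b=2\log(32R/u)$ for odd $k$.

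If $J\ge1$, define $\rho$ by $b\rho^J=uR/32$, and put fixed masses $u$ at $\pm b\rho^J$. The $k$ variable locations are, in order,

$$0\ \ (\text{for odd }k\text{ only}),\qquad b,\dots,b\rho^{J-1},\qquad-b,\dots,-b\rho^{J-1}.$$

Suppose first that $\alpha$ in (8) lies in the range of $\Psi$. Start with small positive masses and $g=0$. We can perturb $g$ to either sign and compensate in $\mu$ without changing the scan. No step decreases both resulting functions. A method with positive efficiency must therefore have $\operatorname{rank}\Psi\le k-1$.

Lemma 4, which is trivial for $k=1$, now gives two mass vectors. After multiplication by $u$, they return the same sums for any common $g$. If the hidden location is nonzero, choose $g=\pm u/4$ with its sign. Lemma 3 gives $|z^*|\le R$ and bounds the efficiency by $16/\rho$, which is the claimed order.

If the hidden location is $0$, take a very small $g>0$. Put $\kappa=\sigma^{-2}+e^{-b}$ for $k\ge3$, and $\kappa=\sigma^{-2}+e^{-2\sigma^2}$ for $k=1$. By (3), on $[0,1]$ we have $\phi_1''\ge u/(4e)$ and $\phi_0''\le e\kappa$.

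A descent step for $\phi_1$ is thus at most $8eg/u$, and it gains at most $8eg^2/u$ on $\phi_0$. CD gains at least $g^2/(2e\kappa)$ there. The efficiency is $O(\kappa)$, which is $O(\sigma^{-2})$ for $k=1$ and $O(1/R)$ otherwise. ∎

### 4.3 Many Sums

Lemma 4 spends exponentially much mass on hiding, which is too costly for Theorem 3. With slightly more locations, mass of order $\sqrt m$ suffices. The following is a triangular variant of the fact that a perturbed identity matrix has high rank (Alon, 2009).

**Lemma 5** *Let $\psi_1,\dots,\psi_m\in\mathbb R^k$ and $k<m/\log_2(32m)$. For some $i$, there is a relation $\psi_i=\sum_{j\ne i}\nu_j\psi_j$ with*

$$\sum_{j<i}|\nu_j|\le1/32,\qquad\sum_{j>i}|\nu_j|\le4\sqrt m.$$

*Proof.* Otherwise, separate each $\psi_i$ from the compact convex set of such combinations. This gives $y_i$ with

$$\langle y_i,\psi_i\rangle=1>\tfrac1{32}\max_{j<i}|\langle y_i,\psi_j\rangle|+4\sqrt m\max_{j>i}|\langle y_i,\psi_j\rangle|.$$

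The matrix $W=(\langle y_i,\psi_j\rangle)$ has rank at most $k$. Its lower triangular part $V$, including the diagonal, satisfies

$$\det V=1,\qquad\|V\|_F\le32m,\qquad\|V-W\|_F^2\le m/32.$$

Choose an orthonormal basis with $m-k\ge m/2$ vectors in $\ker W$. Their images under $V$ have mean squared length at most $1/16$. Hadamard's inequality and the arithmetic–geometric mean inequality give

$$1\le(32m)^k4^{-(m-k)}\le(32m)^k2^{-m}<1,$$

a contradiction. ∎

**Lower bound in Theorem 3** At least one sum is needed to learn the sign of $g$, so we may assume $M$ is large. For a sufficiently small constant $c$, put

$$m=\lfloor cM/\log M\rfloor,\qquad\delta=\frac1{32\sqrt m},\qquad D=4\log(512\sqrt m).$$

Then $mD\le R/512$, $D/\sigma^2\le\delta/8$ and $e^{-D/4}=\delta/16$. Use the locations $D,2D,\dots,(m+1)D$.

Suppose $k<m/\log_2(32m)$. Apply Lemma 5 to the first $m$ columns of $\Psi$, and set

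$$\mu^0=\delta(\nu^++e_{i+1}),\qquad\mu^1=\delta(e_i+\nu^-+e_{i+1}),\qquad g=iD/\sigma^2+\delta/2.$$

Both totals are at most $1/4$, and $g\le1/8$. By (8), the scans agree. For $z\in[(i+\frac14)D,(i+\frac34)D]$, (6) and (7) give

$$\phi_0'(z)\le-\frac\delta2+\frac\delta8+\frac\delta{32}+\frac\delta{16}\le-\frac\delta4,\qquad\phi_1'(z)\ge-\frac\delta2+\delta(1-2e^{-D/4})\ge\frac\delta4.$$

Whichever side of $(i+\frac12)D$ the step lies on, it loses at least $\delta D/16$ against CD on one sub-problem.

The common mass at $(i+1)D$ makes both slopes positive at $(i+\frac54)D$. Thus $0<z^*\le3mD\le R$ and $\Delta\le3mDg$ in both sub-problems. Efficiency $1-\varepsilon$ would imply

$$\frac1\varepsilon\le\frac{48mg}\delta\le24m+\frac{1536\,m^{5/2}D}{\sigma^2}.$$

This is false for small $c$, because $M\le1/\varepsilon$ and $M^{5/2}\le\sigma^2/\varepsilon$. Hence $K\ge m/\log_2(32m)=\Omega(M/\log^2M)$.

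It remains to treat $\varepsilon\le\sigma^{-20}$. Use locations $a_j=jh$ for $1\le j\le k+2$, where $h=R/(64(k+2))$. Add a fixed mass $1/8$ at $R/2$. By counting dimensions, there is $\nu$ with

$$\Psi\nu=0,\qquad\sum_j\nu_js(-a_j)=0,\qquad\|\nu\|_1=1/32.$$

Take $\mu^1=\nu^+$ and $\mu^0=\nu^-$. For any common $g$, the scans and the far masses agree, and

$$\phi_1'(z)-\phi_0'(z)=F(z)\equiv\sum_j\nu_js(z-a_j).$$

The Fourier transform of $s'$ is $\pi\xi/\sinh(\pi\xi)\ge e^{-\pi|\xi|}$. Restricting the following integral to $|\xi|\le\pi/h$ gives

$$\sum_j\nu_jF'(a_j)=\frac1{2\pi}\int\Big|\sum_j\nu_je^{\mathrm i\xi a_j}\Big|^2\frac{\pi\xi}{\sinh\pi\xi}\,d\xi\ge\frac{e^{-\pi^2/h}\|\nu\|_2^2}h.$$

Since $\|\nu\|_2^2\ge\|\nu\|_1^2/(k+2)$, we get $\tau\equiv\max_j|F'(a_j)|\ge(2/R)e^{-\pi^2/h}$. Also $\tau\le1$ and $|F''|\le1$. At the maximizing $a_j$, therefore, $|F(a_j+\tau)-F(a_j)|\ge\tau^2/2$. Hence $|F(z_0)|\ge\tau^2/4$ for some $z_0\in(0,R/32]$.

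By (6) and (7), the average of the two slopes at $z_0$ is positive for $g=0$ and negative for $g=1/8$. Choose $g$ to make it zero. The slopes are then opposite, with magnitude between $\tau^2/8$ and $1/64$. The mass at $R/2$ raises each slope by more than $1/16$ between $z_0$ and $R$. So $0<z^*\le R$ and $\Delta\le R/8$.

Since $\phi''\le1$, every step loses at least $\tau^4/128$ on one sub-problem. It follows that

$$\varepsilon\ge\frac{\tau^4}{16R}\ge R^{-5}e^{-256\pi^2(k+2)/R}.$$

As $R^5\le\sigma^{12}\le\varepsilon^{-3/5}$ and $k\ge1$, we conclude that $k=\Omega(R\log(1/\varepsilon))$. ∎

## 5 Conclusions

We have quantified the tradeoff between tightness and stored sums for one Maxent sub-problem. Among deterministic methods based on sums, SCGIS makes the best worst-case use of a single sum, up to a constant. No fixed number of sums and scans recovers half of the CD decrease as $R$ grows, but one scan with $O(\log R)$ sums does. Randomized methods, nonlinear summaries and the total cost of a training run are not covered by these bounds.

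## References

N. Alon. 2009. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18.

N. Alon, T. Lee, A. Shraibman and S. Vempala. 2013. The approximate rank of a matrix and its algorithmic applications. In *STOC*.

A. Andoni, C. Burns, Y. Li, S. Mahabadi and D. P. Woodruff. 2020. Streaming complexity of SVMs. In *APPROX/RANDOM*.

F. Bach. 2010. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4.

J. N. Darroch and D. Ratcliff. 1972. Generalized iterative scaling for log-linear models. *Annals of Mathematical Statistics*, 43.

S. Della Pietra, V. Della Pietra and J. Lafferty. 1997. Inducing features of random fields. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 19.

J. Goodman. 2002. Sequential conditional generalized iterative scaling. In *ACL*.

K. Höllig. 1979. Approximationszahlen von Sobolev-Einbettungen. *Mathematische Annalen*, 242.

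F.-L. Huang, C.-J. Hsieh, K.-W. Chang and C.-J. Lin. 2009. Iterative scaling and coordinate descent methods for maximum entropy. In *ACL-IJCNLP Short Papers*.

T. Jebara and A. Choromanska. 2012. Majorization for CRFs and latent likelihoods. In *NIPS*.

R. Jin, R. Yan, J. Zhang and A. G. Hauptmann. 2003. A faster iterative scaling algorithm for conditional exponential model. In *ICML*.

B. S. Kashin. 1977. Diameters of some finite-dimensional sets and classes of smooth functions. *Mathematics of the USSR-Izvestiya*, 11.

K. Sikorski. 1982. Bisection is optimal. *Numerische Mathematik*, 40.
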